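# An Elementary Proof of the Stability of the Monge Map in Semi-Dual Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Selitskiy and Millard bound the $L^2$ error of an approximate Monge map by the gap in the semi-dual objective and the error in the target marginal. Their argument rests on Caffarelli's global $C^{2,\alpha}$ regularity theorem. This paper proves the same estimate without quoting any regularity theorem, using Brenier's theorem, textbook facts about convex functions, and one comparison of volumes applied to two explicit test functions. Boundaries of class $C^2$ suffice.

## 1 Introduction

Optimal transport (OT) maps serve as generative models in machine learning. Neural OT solvers (Rout et al., 2022; Korotin et al., 2023) learn a map $t$ together with a potential $\psi$ by seeking a saddle point of a semi-dual functional $F$. Selitskiy & Millard (2026, Theorem 4) showed that the map can be certified even when the potential is far from optimal:

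$$\|t-T^\star\|_{L^2(\mu)}^2\lesssim \left|F(\psi,t)-W_2(\mu,\nu)^2\right|+d_{KR}(t_\sharp\mu,\nu).\tag{1}$$

Their derivation is short because its first step quotes the boundary regularity theorem of Caffarelli (1996). That citation carries the difficulty. Indeed, (1) implies that $T^\star$ is Lipschitz up to the boundary (Remark 1), so every proof of (1) yields this bound. The proofs of the bound that we know pass through smooth solutions of the Monge–Ampère equation and their higher-order estimates (see Sec. 4.1).

In this paper, we prove (1) by working directly with the Brenier potential. We do not differentiate the equation, approximate by smooth solutions, or take blow-up limits. The main tool adapts the interior three-point maximum principle of Hung et al. (2026). We choose the outer points to be convex combinations of the middle point with points of the domain. Convexity then keeps all points and gradients in their domains, and the argument reaches the boundary.

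## 2 Optimal Transport Problem

### 2.1 Monge and Semi-Dual Formulations

Let $X,Y\subset\mathbb R^n$ be compact convex sets with nonempty interior. Let $\mu,\nu$ be probability measures on them with continuous positive densities $p,q$. As in Selitskiy & Millard (2026), $W_2(\mu,\nu)^2$ denotes the optimal transport cost for $\frac12|x-y|^2$. For measurable $t\colon X\to Y$ and $\psi\in C(Y)$, set

$$F(\psi,t)=\int_X\tfrac12|x-t(x)|^2\,d\mu+\int_Y\psi\,d(\nu-t_\sharp\mu).$$

The Kantorovich–Rubinstein distance $d_{KR}(\nu',\nu)$ is the supremum of $\int\varphi\,d(\nu'-\nu)$ over $1$-Lipschitz functions with $|\varphi|\le1$.

### 2.2 Convex Potentials

We write $|A|$ for Lebesgue measure. For a convex function, $D^2$ denotes the Alexandrov Hessian, which exists almost everywhere.

**Theorem 1** (Brenier, 1991; McCann, 1997). *There are continuous convex functions $u$ on $X$ and $v$ on $Y$ with*

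$$u(x)=\max_{y\in Y}\,[x\cdot y-v(y)],\qquad v(y)=\max_{x\in X}\,[x\cdot y-u(x)],$$

*such that $T^\star=\nabla u$, defined a.e., is the unique optimal map from $\mu$ to $\nu$ and induces the optimal plan. Moreover, $q(T^\star)\det D^2u=p$ a.e. in $X$.*

We use two other textbook facts. The function $\det^{1/n}$ is concave on positive semidefinite matrices. For a convex $C^1$ function $V$ and an open subset $\Omega$ of its domain,

$$\int_\Omega\det D^2V\le|\nabla V(\Omega)|\tag{2}$$

(see McCann, 1997, Sec. 4, or Villani, 2003, Sec. 4.1).

## 3 Stability of Transport Maps

### 3.1 Convergence

**Theorem 2.** *Let $X,Y$ be uniformly convex with $C^2$ boundaries. Let $p\in C^{0,\alpha}(X)$ and $q\in C^{0,\alpha}(Y)$, $\alpha\in(0,1)$, be bounded away from zero. For each $L$ there is $C=C(X,Y,p,q,L)$ such that, for every measurable $t\colon X\to Y$ and every $L$-Lipschitz $\psi$,*

$$\|t-T^\star\|_{L^2(\mu)}^2\le C\left(\left|F(\psi,t)-W_2(\mu,\nu)^2\right|+d_{KR}(t_\sharp\mu,\nu)\right).\tag{3}$$

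Applied to a sequence $(t_k,\psi_k)$, this is Theorem 4 of Selitskiy & Millard (2026), which is stated for $C^{2,\alpha}$ boundaries.

**Remark 1.** Estimate (3) implies that $T^\star$ is $C/2$-Lipschitz on $X$.

**Remark 2.** The two complements noted by Selitskiy and Millard also hold. Estimate (3) is valid for $X=Y=[0,1]^n$, and its right-hand side tends to zero when $t\to T^\star$ in $L^2(\mu)$.

### 3.2 Scheme of the Proof

The complete proof is in Appendix A. Step 1 obtains Hölder continuity of $T^\star$ from conservation of mass. Step 2 is the comparison of volumes. Its first application bounds $u$ and $v$ quadratically in tangential directions (Step 3). Its second shows that the normals at corresponding boundary points are not orthogonal (Step 4). Conservation of mass then controls the one remaining direction (Step 5), and an integration gives (3) (Step 6).

## 4 Discussion

### 4.1 Comparison with Previous Results

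For smooth data, global regularity is due to Delanoë (1991) in the plane and to Urbas (1997) in general. For Hölder densities it is due to Caffarelli (1996), and Chen et al. (2021) removed uniform convexity. The last two proofs combine affine normalization of sections, Pogorelov-type estimates, blow-up limits, and an iterated comparison with smooth solutions.

Collins & Tong (2025) simplified and extended this theory through a monotonicity formula. They derive it for the smooth solutions provided by Urbas's theorem, extend it by approximation, and then analyze blow-ups. All these works prove more than (3) requires, and none of the tools just listed is used here.

Several ideas below are borrowed.

- The conclusions of Step 1 are essentially those of Caffarelli (1992). We derive them from a slab estimate instead of centered sections. The passage to a power rate is in the spirit of Forzani & Maldonado (2004).
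- The three-point function with a sliding middle point, and its reflected variation, appear in Hung et al. (2026), who prove interior estimates for $C^2$ solutions. They descend from the doubling of variables (Ishii & Lions, 1990).
- Separating a tangential estimate from obliqueness is Caffarelli's (1996) strategy. Maximum principles for first derivatives of $u$ near the boundary also appear in Chen et al. (2021) and Savin & Yu (2020).
- Step 6 is the computation of Selitskiy & Millard (2026). The use of strong convexity in it goes back to Ambrosio (see Gigli, 2011, and also Mérigot et al., 2020; Li & Nochetto, 2021).

To our knowledge, the new parts are the weak form of the reflection argument in Step 2, the test functions of Steps 3 and 4, and the resulting direct route to the global bound.

### 4.2 Limitations

We do not recover Hölder continuity of $D^2u$, which (3) does not need. The lower bound for obliqueness comes from compactness of $\partial X$, so $C$ is not explicit.

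## A Proofs of Theorem 2 and Remarks 1 and 2

### Proof of Theorem 2

Write $T=T^\star$ and

$$\Delta(x,y)=u(x)+v(y)-x\cdot y\ge0.$$

Call $x$ and $y$ *partners* if $\Delta(x,y)=0$, that is, if $y\in Y$ is a subgradient of $u$ at $x\in X$. Every point of $X$ and of $Y$ has a partner, and the optimal plan is concentrated on pairs of partners. Hence, if all partners of the points of a Borel set $A$ lie in $A^*$, then $|A|\le C|A^*|$. The hypotheses are symmetric in $X$ and $Y$, so every statement below has a *mirror version*.

To *center* at partners $(x_0,y_0)$ means to replace $u,v$ by $\Delta(\cdot,y_0),\Delta(x_0,\cdot)$ and to translate $x_0$ and $y_0$ to the origin. This preserves $\Delta$ and gives $u,v\ge0$ and $u(0)=v(0)=0$. For $h>0$ we then put

$$S_h=\{x\in X:u(x)\le h\},\qquad S_h^*=\{y\in Y:v(y)\le h\}.$$

The positive constants $C,c,C_\varepsilon$ do not depend on the center.

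**Step 1: Hölder continuity.** *There is $\beta\in(0,1)$ such that, after any centering, for all $x\in X$, $y\in Y$ and $h,\varepsilon>0$,*

$$|S_h^*|\le C|S_h|,\tag{4}$$

$$|x\cdot y|\le\varepsilon u(x)+C_\varepsilon v(y),\tag{5}$$

$$|y|\le Cv(y)^\beta.\tag{6}$$

If $y$ is a partner of $x\in\frac12S_h$, then $v(y)\le x\cdot y\le u(2x)-u(x)\le h$. Thus $|S_h|\le C|S_h^*|$, and (4) is the mirror version.

Fix $\bar x\in S_h\setminus\{0\}$. If $x\in\frac14(\bar x+S_h)\subset\frac12S_h$, then $x\pm\bar x/4\in S_h$, so every partner $y$ of $x$ satisfies $|\bar x\cdot y|\le4h$. Let $\omega$ be the oscillation of $y\mapsto\bar x\cdot y$ on $S_h^*$. A slice of $S_h^*$ orthogonal to $\bar x$ has area at most $n|S_h^*||\bar x|/\omega$, because $S_h^*$ contains two cones over it of total height $\omega/|\bar x|$. Therefore

$$|S_h^*|\le C|S_h|\le C\left|\{y\in S_h^*:|\bar x\cdot y|\le4h\}\right|\le C\frac h\omega|S_h^*|.$$

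So $\omega\le Ch$. Since $0\in S_h^*$ and $h$ is arbitrary, there is $C_0\ge1$ with

$$|x\cdot y|\le C_0\,(u(x)+v(y))\qquad\text{on }X\times Y.\tag{7}$$

Put $N=2C_0+1$. Let $x,y$ be partners with $Nx\in X$. Apply (7), centered at $(x,y)$, to the points $Nx\in X$ and $0\in Y$:

$$(N-1)\,x\cdot y\le C_0\big(\Delta(Nx,y)+\Delta(x,0)\big)=C_0\big(u(Nx)-(N-1)\,x\cdot y\big).$$

Hence $u(Nx)\ge(N+1)\,x\cdot y\ge(N+1)u(x)$. Define $\sigma>0$ by $N^{1+\sigma}=N+1$. Iteration gives $u(sx)\le Cs^{1+\sigma}u(x)$ for $x\in X$ and $0<s\le1$. Using $sx$ in (7), we obtain

$$|x\cdot y|\le C\big(s^\sigma u(x)+v(y)/s\big)\qquad\text{on }X\times Y.$$

This proves (5). Since $u\le C$ and $X$ contains a ball, it also gives $|y|\le C(s^\sigma+v(y)/s)$. Optimizing in $s$ proves (6) with $\beta=\sigma/(1+\sigma)$.

For partners $x,y$, estimate (6) and its mirror version give

$$|x|+|y|\le C(x\cdot y)^\beta.\tag{8}$$

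So partners are unique, and $T\colon X\to Y$ is a $\beta$-Hölder homeomorphism. Also $0\le u(x)\le x\cdot T(x)\le C|x|^{1+\beta}$ at every center, so $u\in C^1(X)$ with $\nabla u=T$.

The map $T$ matches the two interiors. Indeed, if $0\in\operatorname{int}X$ and $0\in\partial Y$, a short outer normal $x$ to $Y$ at $0$ would satisfy $x\cdot T(x)\le0$, contradicting (8). The mirror case is the same.

Finally, $\rho=p/(q\circ T)$ is positive and $\alpha\beta$-Hölder on $X$. It satisfies $\det D^2u=\rho$ a.e., and $|T(A)|=\int_A\rho$ for Borel sets $A$. We fix $\gamma=\alpha\beta^2/2$.

**Step 2: Comparison by reflection.** On a compact set $\mathcal K\subset X\times\mathbb R^2$, consider a finite sum

$$J(x,\lambda,r)=\sum_i m_i(\lambda)\,u\big(a_i(x,\lambda,r)\big)-u(x)+Q(x,\lambda,r),\qquad\sum_i m_i=1,$$

where $a_i\in X$ on $\mathcal K$. Assume that $m_i,a_i,Q$ are polynomials in $(x,\lambda)$, affine in $x$, with coefficients continuous in $r$. The parameter $r$ may be absent.

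Given a point of $\mathcal K$, freeze $r$ and let $\ell_i$ be the tangent affine function of $u$ at the corresponding point $a_i$. Set $P(x,\lambda)=\sum_i m_i\ell_i(a_i)+Q$.

*Suppose that every maximizer of $J$ is interior to $\mathcal K$ relative to $X\times\mathbb R^2$ and satisfies*

$$m_i>0,\qquad a_i\in\operatorname{int}X,\qquad\nabla_xP\in\operatorname{int}Y,\qquad P_{\lambda\lambda}<0.\tag{9}$$

*Then at some maximizer, for some $i$,*

$$(\det R_i)^2\le\frac{\rho(x)}{\rho(a_i)},\qquad\text{where}\quad R_i=D_xa_i-\frac{2}{P_{\lambda\lambda}}\,\partial_\lambda a_i\,(\nabla_xP_\lambda)^{\mathsf T}.\tag{10}$$

Let $(x_0,\lambda_0,r_0)$ maximize $J+\varepsilon|x|^2$. Along a sequence $\varepsilon\to0$, these points converge to a maximizer of $J$. All quantities in (9) and (10) are continuous. It therefore suffices to prove (10) at $(x_0,\lambda_0,r_0)$, assuming that this point is relatively interior, that (9) holds there, and that $\bar y=\nabla_xP+2\varepsilon x_0\in\operatorname{int}Y$. We may also assume that every $R_i$ is invertible, since otherwise (10) is trivial.

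At this point $P_\lambda=J_\lambda=0$. Let $m_i^0,a_i^0$ be the values of $m_i,a_i$ there, and put $U_i(z)=(u-\ell_i)(a_i^0+z)\ge0$. Consider the variation

$$x=x_0+z,\qquad\lambda=\lambda_0-2\,\frac{\nabla_xP_\lambda\cdot z}{P_{\lambda\lambda}}.$$

Since $P$ is affine in $x$, its second-order terms cancel, and $P$ changes by $\nabla_xP\cdot z+O(|z|^3)$. Moreover, $a_i=a_i^0+R_iz+O(|z|^2)$. As $U_i$ is $C^1$ and $\nabla U_i(0)=0$, we get $(u-\ell_i)(a_i)=U_i(R_iz)+o(|z|^2)$.

Fix $\vartheta\in(0,1)$. For small $z$ with $x_0+z\in X$, maximality now gives

$$u(x_0+z)-u(x_0)\ge V(z)+\frac\varepsilon2|z|^2,\qquad V(z)=\bar y\cdot z+\vartheta\sum_i m_i^0U_i(R_iz).\tag{11}$$

In particular, $\bar y$ is a subgradient of $u$ at $x_0$, so $x_0\in\operatorname{int}X$ by Step 1.

Within a small ball where (11) holds, let $\Omega=\{z:u(x_0+z)-u(x_0)<V(z)+\delta\}$. This open neighborhood of $0$ shrinks to $0$ as $\delta\downarrow0$. For $z_1\in\Omega$, convexity of $V$ shows that $u(x_0+z)-\nabla V(z_1)\cdot z$ is smaller at $z_1$ than anywhere on $\partial\Omega$. It thus has a critical point in $\Omega$. Hence $\nabla V(\Omega)\subset T(x_0+\Omega)$. By concavity of $\det^{1/n}$ and (2),

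$$\vartheta^n\int_\Omega\min_i\big[(\det R_i)^2\rho(a_i^0+R_iz)\big]\,dz\le\int_\Omega\det D^2V\le|T(x_0+\Omega)|=\int_\Omega\rho(x_0+z)\,dz.$$

Divide by $|\Omega|$, let $\delta\to0$, and then let $\vartheta\to1$. This proves (10).

**Step 3: Tangential bound.** *Center at interior partners. Let $0<d<1$, $|e|=1$ and $|w|\le1/d$. Suppose that $z(s)=se+s^2w\in\operatorname{int}X$ for $|s|\le d$. Then*

$$u(se)\le Cs^2\qquad\text{for }0\le s\le s_0.\tag{12}$$

*In this step constants may depend on $d$, but not on $e$ or $w$. Only $s_0>0$ depends on the center.*

We will fix a small $\bar r$, then a large $M$, then a large $K$. The constants $C,C_\varepsilon$ are independent of these three until they are fixed. We require $\bar r^{\gamma}\le\frac12$ and $\bar r^{1-\gamma}\le d$. For $(x,\lambda,r)\in X\times[0,1]\times[0,\bar r]$, put

$$\tau=r^\gamma,\qquad\phi=Kr^2\exp(-M\tau/\gamma),\qquad z_1=z(r^{1-\gamma}),\qquad z_2=z(-r^{1-\gamma}),$$

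$$\xi_i=\tau(z_i-x),\qquad a_1=x+(1-\lambda)\xi_1,\qquad a_2=x+\lambda\xi_2.$$

Each $a_i$ lies on the segment $[x,z_i]\subset X$. We claim that

$$J=\lambda u(a_1)+(1-\lambda)u(a_2)-u(x)-\lambda(1-\lambda)\phi\le0.$$

The claim implies (12). Taking $x=0$ and $\lambda=\frac12$ gives $u\big(\frac12(re+r^{2-\gamma}w)\big)\le Kr^2$. For small $r$, Step 1 gives $u(-\frac12r^{2-\gamma}w)\le Cr^{(2-\gamma)(1+\beta)}\le Cr^2$. The midpoint of these two points is $re/4$, so (12) follows by convexity.

*The maximizer.* Suppose that $\max J>0$. With $y_i=T(a_i)$, the polynomial of Step 2 is

$$P=\lambda\ell_1(x)+(1-\lambda)\ell_2(x)+\lambda(1-\lambda)G,\qquad G=\xi_1\cdot y_1+\xi_2\cdot y_2-\phi.$$

Take $K$ so large that $\phi\ge r^2$ on $[0,\bar r]$ and $G<0$ whenever $r=\bar r$. Since $\ell_i\le u$, we have $J\le\lambda(1-\lambda)G$. So every maximizer has $G>0$, $0<\lambda<1$ and $0<r<\bar r$.

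At such a point $a_i\in\operatorname{int}X$ and $P_{\lambda\lambda}=-2G<0$. The vector

$$\nabla_xP=\lambda\big(1-(1-\lambda)\tau\big)y_1+(1-\lambda)(1-\lambda\tau)y_2$$

is a convex combination of $y_1$, $y_2$ and $0\in\operatorname{int}Y$, with positive weight on $0$. Thus (9) holds. Take the maximizer provided by Step 2 and set

$$h=a_1\cdot y_1+a_2\cdot y_2=\sum_i\big(u(a_i)+v(y_i)\big),$$

$$k=(a_1-a_2)\cdot(y_1-y_2)=\Delta(a_1,y_2)+\Delta(a_2,y_1).$$

Write $D_xa_i=c_iI$, where $1-\tau\le c_i\le1$. Then $\xi_i=\tau(z_i-a_i)/c_i$, so $G>0$ gives $h\le Cr^{1-\gamma}\le Cr^{1/2}$. By (8), $|a_i|\le Cr^{\beta/2}$, and hence also $|x|\le Cr^{\beta/2}$. By the choice of $\gamma$, it follows that $\rho(x)/\rho(a_i)\le1+C\tau$.

Put $\zeta=\nabla_xP_\lambda=y_1-y_2-(1-2\lambda)\tau(y_1+y_2)$. Then

$$\det R_1=c_1^{n-1}\Big(c_1-\frac{\xi_1\cdot\zeta}G\Big),\qquad\det R_2=c_2^{n-1}\Big(c_2+\frac{\xi_2\cdot\zeta}G\Big).$$

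So (10) yields

$$\min\{\xi_1\cdot\zeta,\,-\xi_2\cdot\zeta\}\le(2+C\tau)G.\tag{13}$$

*The error terms.* Let $E$ stand for any quantity satisfying $|E|\le C(\varepsilon+\tau)h+C_\varepsilon(k+r^2)$ for every $\varepsilon>0$.

Center at $(a_1,y_1)$, and apply (5) to the points $(0,y_2)$ and its mirror version to $(a_2,0)$. This gives $a_1\cdot(y_1-y_2)=E$ and $(a_1-a_2)\cdot y_1=E$. The same holds with the indices exchanged. Also, (8) and Young's inequality give $r^{2-2\gamma}|y_j|\le Cr^{2(1-\beta)}h^\beta=E$. Consequently,

$$a_i\cdot y_j=\tfrac12h+E,\qquad r^{2-2\gamma}w\cdot y_j=E\qquad(i,j=1,2).\tag{14}$$

Write $\xi_1=re+\delta$ and $\xi_2=-re+\delta$, where $\delta=\tau(r^{2-2\gamma}w-x)$. The definitions give

$$\delta=\frac{\tau\,\big(r^{2-2\gamma}w-\lambda a_1-(1-\lambda)a_2\big)}{1-2\lambda(1-\lambda)\tau},\qquad re=a_1-a_2-(1-2\lambda)\delta.$$

By (14),

$$\delta\cdot y_j=-\tfrac12\tau h+\tau E,\qquad re\cdot(y_1-y_2)=k+\tau E,\qquad\xi_i\cdot y_j=E.\tag{15}$$

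*The contradiction.* By (15), both $\xi_1\cdot\zeta$ and $-\xi_2\cdot\zeta$ equal $k+\tau E$, while $G=k-\tau h-\phi+\tau E$. In particular $0<G\le k+\tau E$, so $G=E$. Thus (13) becomes

$$k\ge2\phi+2\tau h+\tau E.\tag{16}$$

On the other hand, $r\partial_r\delta=\gamma\delta+(2-2\gamma)\tau r^{2-2\gamma}w$ and $r\phi'=(2-M\tau)\phi$. By (14) and (15), the condition $J_r=0$ reads

$$k=(2-M\tau)\phi+\gamma\tau h+\tau E.\tag{17}$$

Comparing (16) with (17) and dividing by $\tau$, we get

$$M\phi+(2-\gamma)h\le E.\tag{18}$$

Choose $\varepsilon$, and then $\bar r$, so small that the terms $E$ in (17) and (18) are at most $\frac12h+C_1(k+\phi)$, with $3C_1\tau\le1$. Here $C_1$ does not depend on $\bar r$, $M$ or $K$. Then (17) gives $k\le4\phi+3\tau h$. Since $\gamma\le\frac12$, (18) gives

$$M\phi+h\le C_1(5\phi+3\tau h)\le5C_1\phi+h.$$

For $M=6C_1$ this is impossible, which proves the claim.

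**Step 4: Obliqueness.** By uniform convexity, $X=\{f\le0\}$ and $Y=\{g\le0\}$, where $f,g\in C^2(\mathbb R^n)$ have positive definite Hessians. (Take the squared gauge minus one, smoothed near its vertex.)

*At every $x_0\in\partial X$ we have $\nabla f(x_0)\cdot\nabla g(T(x_0))\ne0$.*

Center at $(x_0,T(x_0))$. Put $\mathbf n=\nabla f(0)$, $\mathbf n^*=\nabla g(0)$, $A=D^2f(0)$ and $B=D^2g(0)$. Suppose that $\mathbf n\cdot\mathbf n^*=0$. For small $\varepsilon>0$, set

$$\xi=\mathbf n-\varepsilon A\mathbf n^*,\qquad\eta=\mathbf n^*-\varepsilon B\mathbf n,\qquad k=-\xi\cdot\eta\ge c\varepsilon,\qquad\theta=1-\varepsilon^\gamma.$$

On $\mathcal K=\{(x,\lambda):x\in X,\ \lambda\ge0,\ x+\lambda\eta\in X\}$, consider

$$J=u(x+\lambda\eta)-u(x)+\lambda(\xi\cdot x+\varepsilon^3)-\tfrac12\theta k\lambda^2.$$

Since $\eta\cdot\mathbf n<0$, the point $(0,\lambda)$ belongs to $\mathcal K$ for small $\lambda>0$, and $J>0$ there. So every maximizer has $\lambda>0$, and hence $J_\lambda\ge0$. With $y=T(x+\lambda\eta)$, this says

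$$\theta k\lambda\le\xi\cdot x+\eta\cdot y+\varepsilon^3.\tag{19}$$

We have $\mathbf n\cdot x\le-c|x|^2$ on $X$ and $\mathbf n^*\cdot y\le-c|y|^2$ on $Y$. So (19) forces $|x|+|y|+\lambda=O(\varepsilon)$. Put $b=B\mathbf n\cdot\mathbf n>0$. Expanding $g(y)\le0$ gives

$$\eta\cdot y\le-\tfrac12By\cdot y-\varepsilon B\mathbf n\cdot y+o(\varepsilon^2)\le\tfrac12\varepsilon^2b+o(\varepsilon^2).\tag{20}$$

Suppose that $x+\lambda\eta\notin\operatorname{int}X$. Let $z\in\partial X$ be the last point of the segment from $x$ to $x+\lambda\eta$ that lies in $X$. Then

$$0\le\eta\cdot\nabla f(z)=A\mathbf n^*\cdot z-\varepsilon b+o(\varepsilon).$$

Together with $\mathbf n\cdot z\le0$, this gives

$$\xi\cdot x\le\xi\cdot z+k\lambda\le-\varepsilon^2b+k\lambda+o(\varepsilon^2).$$

Inserting this bound and (20) into (19) yields $\frac12\varepsilon^2b\le(1-\theta)k\lambda+o(\varepsilon^2)=o(\varepsilon^2)$, which is false. Hence $x+\lambda\eta\in\operatorname{int}X$.

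This deduction used only (19), $\lambda>0$ and $(x,y)\in X\times Y$. Its mirror version therefore gives $y+\lambda\xi\in\operatorname{int}Y$.

Now Step 2 applies, with $\nabla_xP=y+\lambda\xi$, $\nabla_xP_\lambda=\xi$ and $P_{\lambda\lambda}=-\theta k$. The matrix $R=I+2\eta\xi^{\mathsf T}/(\theta k)$ has determinant $1-2/\theta$, so (10) gives

$$1+4\varepsilon^\gamma\le(2/\theta-1)^2\le1+O(\varepsilon^{\alpha\beta}).$$

Since $\gamma<\alpha\beta$, this fails for small $\varepsilon$.

**Step 5: Quadratic growth.** *There is $\kappa>0$ such that*

$$\Delta(x,y)\ge\kappa|y-T(x)|^2\qquad\text{on }X\times Y.\tag{21}$$

Let $(x_0,y_0)$ be interior partners, and put $\mathbf n=\nabla f(x_0)$ and $\mathbf n^*=\nabla g(y_0)$. By Step 4 and compactness, $|\mathbf n\cdot\mathbf n^*|\ge c$ when $x_0$ lies in a fixed neighborhood of $\partial X$. For such $x_0$ and a unit vector $e\perp\mathbf n$,

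$$f(x_0+se-\Lambda s^2\mathbf n)\le f(x_0)-\Lambda s^2|\mathbf n|^2+C(s^2+\Lambda^2s^4)<0\qquad(|s|\le d),$$

with a fixed large $\Lambda$ and a fixed small $d$. So Step 3 applies to $u$ along $\mathbf n^\perp$, and likewise to $v$ along $(\mathbf n^*)^\perp$.

The remaining pairs $(x_0,y_0)$ stay at a fixed distance from both boundaries. For them the same conclusion holds with $w=0$, taking instead $\mathbf n=\mathbf n^*$ to be any unit vector.

Center at $(x_0,y_0)$. For small $h$, the sets $S_h$ and $S_h^*$ contain the discs of radius $c\sqrt h$ about $0$ in $\mathbf n^\perp$ and $(\mathbf n^*)^\perp$, respectively. By (7), $|x\cdot y|\le Ch$ on $S_h\times S_h^*$. In particular, $S_h^*$ lies within distance $C\sqrt h$ of the line $\mathbb R\mathbf n$.

Choose $x_1,\dots,x_n\in S_h$ maximizing $|\det(x_1,\dots,x_n)|$. By Cramer's rule, $S_h\subset\{\sum_i s_ix_i:|s_i|\le1\}$. Choose $y_1,\dots,y_n\in S_h^*$ in the same way. By (4),

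$$|S_h^*|^2\le C|S_h||S_h^*|\le C\,|\det(x_i\cdot y_j)|\le Ch^n.$$

For $y\in S_h^*$, the cone with apex $y$ over the disc in $(\mathbf n^*)^\perp$ lies in $S_h^*$. Its volume is at least $ch^{(n-1)/2}|y\cdot\mathbf n^*|$, so $|y\cdot\mathbf n^*|\le C\sqrt h$. Since $y$ is within $C\sqrt h$ of $\mathbb R\mathbf n$ and $|\mathbf n\cdot\mathbf n^*|\ge c$, we conclude that $|y|\le C\sqrt h$. Thus $v(y)\ge\kappa|y|^2$ near $0$, with $\kappa$ independent of the center.

Undoing the centering, the $C^1$ function $v-\kappa|\cdot|^2$ lies locally above its tangent plane at every interior point of $Y$. It is therefore convex. Otherwise, on some interior segment, its excess over the chord would have a positive maximum, and the local property would fail at the last maximum point. So this function lies above each tangent plane on all of $Y$, which is (21).

**Step 6: Integration.** Put $\varphi^\star=\frac12|x|^2-u$ and $\psi^\star=\frac12|y|^2-v$. Then

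$$\tfrac12|x-y|^2=\varphi^\star(x)+\psi^\star(y)+\Delta(x,y).$$

Integrating along $y=t(x)$ and along $y=T(x)$ gives

$$F(\psi,t)-W_2(\mu,\nu)^2=\int_X\Delta(x,t(x))\,d\mu+\int_Y(\psi-\psi^\star)\,d(\nu-t_\sharp\mu).$$

The function $\psi^\star=\min_{x\in X}[\frac12|x-\cdot|^2-\varphi^\star(x)]$ is $L^\star$-Lipschitz, with $L^\star=\operatorname{diam}(X\cup Y)$. Subtracting a constant from $\psi-\psi^\star$ does not change the last integral. By (21),

$$\kappa\|t-T\|_{L^2(\mu)}^2\le F(\psi,t)-W_2(\mu,\nu)^2+(L+L^\star)\max\{1,\operatorname{diam}Y\}\,d_{KR}(t_\sharp\mu,\nu).$$

This proves (3). $\square$

### Proof of Remark 1

Let $x_1\ne x_2$ be interior points and $y_i=T(x_i)$. Take small disjoint balls about them of equal $\mu$-measure $m$. Let $S$ be a $\mu$-preserving map that exchanges the balls and fixes all other points. Such a map exists by Theorem 1.

For $t=T\circ S$ we have $t_\sharp\mu=\nu$. As $m\to0$, continuity of $T$ gives

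$$\|t-T\|^2_{L^2(\mu)}=2m|y_1-y_2|^2+o(m),$$

$$F(0,t)-W_2(\mu,\nu)^2=\int x\cdot(T-t)\,d\mu=m\,(x_1-x_2)\cdot(y_1-y_2)+o(m).$$

So (3) implies $2|y_1-y_2|\le C|x_1-x_2|$. $\square$

### Proof of Remark 2

**Step 1: Cubes.** Extend $p$ and $q$ evenly in each coordinate to $[-1,1]^n$, and normalize them. By uniqueness, the new optimal map commutes with the coordinate reflections. Monotonicity between a point and its reflections shows that it preserves each orthant. It therefore restricts to $T$ on $[0,1]^n$.

Steps 1–3 of the proof of Theorem 2 use only convexity of the domains. So does Step 5 at a fixed distance from the boundaries. Applied to the enlarged cubes, they give the local bound $\Delta(T^{-1}(y_0),y)\ge\kappa|y-y_0|^2$, with one $\kappa$ for all $y_0\in(0,\frac12]^n$. Repeating this at every vertex covers the open cube. Then (21) and (3) follow as before.

**Step 2: Reverse estimate.** Since $T_\sharp\mu=\nu$, we have $d_{KR}(t_\sharp\mu,\nu)\le\|t-T\|_{L^2(\mu)}$ and

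$$\left|F(\psi,t)-W_2(\mu,\nu)^2\right|=|F(\psi,t)-F(\psi,T)|\le(L+L^\star)\|t-T\|_{L^2(\mu)}.\qquad\square$$
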